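# The generality and complexity of learning answer set programs with penalties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive Logic Programming; Answer Set Programming; Noisy examples; Distinguishability

## Abstract

Systems that learn answer set programs cope with noise by charging a hypothesis a penalty for each example that it fails to cover. Law, Russo and Broda observed that penalties also add expressive power: they can separate two sets of hypotheses that no task without penalties separates. We ask how much power they add. For Context-dependent Learning from Ordered Answer Sets, we determine exactly which functions on propositional programs arise as penalties, up to an additive constant. On programs without weak constraints, every integer function that respects strong equivalence arises. On preferences, penalties obey linear identities, which disappear if the two sides of an ordering example may be linked. We then study the problem of deciding whether some choice of examples singles out given hypotheses from a hypothesis space. Without penalties this problem is $\Pi^P_2$-complete. It is EXPTIME-complete when hypotheses are compared by penalty, and NEXPTIME-complete when the given hypotheses must be exactly the optimal solutions. The last two results hold for just two target hypotheses, and also for the frameworks without contexts.

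## 1. Introduction

Inductive Logic Programming searches for a logic program, the *hypothesis*, that accounts for a set of examples in the presence of background knowledge. For Answer Set Programming (ASP) there is a well established sequence of frameworks. In Learning from Answer Sets ($ILP_{LAS}$) [1], examples describe answer sets that should or should not exist. Learning from Ordered Answer Sets ($ILP_{LOAS}$) [2] adds examples of preferences between answer sets. Its context-dependent extension ($ILP^{context}_{LOAS}$) [3] lets each example carry a program of its own.

Law, Russo and Broda [4] compared such frameworks by the hypotheses that their examples can tell apart. Their finest measure, *many-to-many-distinguishability*, records the pairs of sets of hypotheses for which one task accepts all of the first set and none of the second. They point out that none of the frameworks they study is *closed* under this measure. Two sets may be inseparable even though every member of one can be separated from every member of the other.

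In applications, examples usually carry penalties, and the learner minimises the length of the hypothesis plus the penalty paid. The known results suggest that this changes little. Verification and satisfiability keep their complexity [4,5], and the two coarser measures of generality are unaffected [4]. There is one exception. Section 5.4.2 of [4] gives two sets of hypotheses, about a coin, that $ILP_{LAS}$ separates only when penalties are allowed.

This paper takes up the question behind that example: *which sets of hypotheses can penalties single out, and how hard is it to tell?*

Our first result (Theorem 1) describes all the penalty functions of $ILP^{context}_{LOAS}$, and hence its noisy many-to-many-distinguishability class. When the hypotheses contain no weak constraints, penalties give closure. When preferences are learned they do not, and the obstruction is one familiar from random utility theory. A small extension of ordering examples removes the obstruction, and gives a framework of the greatest possible generality (Theorem 2).

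Our second result (Theorem 3) classifies the complexity of deciding whether given hypotheses can be singled out from a hypothesis space. For all three frameworks, penalties take this problem from the polynomial hierarchy to EXPTIME-completeness. Taking the length of hypotheses into account makes it NEXPTIME-complete. The penalties required can have exponentially many digits (Theorem 4).

Sections 2 and 3 fix the notation and the frameworks. Section 4 treats generality and Section 5 treats complexity. Related work and open questions follow. The propositions are proved in the appendix.

## 2. Background

### 2.1. Answer Set Programming

All programs are finite and propositional, and are built from normal rules, choice rules, hard constraints and weak constraints. We fix a finite set $At$ containing the atoms of the background knowledge and of the hypotheses under discussion. The letters $P$ and $Q$ denote programs over $At$. Contexts, introduced below, may use further atoms.

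We use the reduct of [4]. Given a program $C$ and a set of atoms $Y$, discard the weak constraints and the rules with a negative literal that is false in $Y$, and delete the remaining negative literals. Hard constraints, and choice rules whose head is false in $Y$, receive the head $\bot$. Every other choice rule is replaced by rules deriving from its body each of its head atoms that lies in $Y$. The result is $C^Y$.

If $Y$ satisfies $C^Y$, let $Mod(C,Y)$ be the set of subsets of $Y$ that satisfy $C^Y$. Otherwise let $Mod(C,Y)=\emptyset$. This family is closed under intersection, and $Y$ is an *answer set* of $C$, written $Y\in AS(C)$, if and only if $Mod(C,Y)=\{Y\}$. For any set of atoms $A$,

$$
\begin{aligned}
Mod(P\cup C,A)&=Mod(P,A)\cap Mod(C,A),\\
Mod(P,A)&=\{Z\subseteq A \mid Z\cap At\in Mod(P,A\cap At)\}.
\end{aligned}\tag{1}
$$

The *models* of $P$ are the sets $Y\subseteq At$ with $Mod(P,Y)\neq\emptyset$. The *type* of $P$ is the function $Y\mapsto Mod(P,Y)$ on subsets of $At$. It lists the SE-models of $P$, so types are the strong equivalence classes when weak constraints are ignored [6,7].

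A weak constraint has the form `:~ body.[w@l,t]`. The *cost* of $Y$ at level $l$ is the sum of $w$ over the distinct tuples $(w,l,t)$ of weak constraints whose bodies hold in $Y$. Costs are compared lexicographically, highest level first. Within a comparison, $Y<Y'$ means that $Y$ is cheaper, and $\le,=,\neq,\ge,>$ likewise refer to costs.

The models of $P$ thus fall into *tie classes* $K_1,\dots,K_k$, listed from the cheapest. This list is the *ranking* of $P$. Every ranking of the models occurs for some program of the same type, as one can use one weak constraint per model. Two programs are *equivalent* if they have the same type and the same ranking.

We also use the splitting set theorem [8], only to fix the values of chosen atoms before evaluating the rest of a program.

### 2.2. Complexity theory

We use three standard results. Feasibility of a system of linear inequalities is in P over the rationals, and in NP over the integers [9]. The following tiling problem is NEXPTIME-complete [10, Chapter 20]: given a set of tiles, horizontal and vertical compatibility relations, a tile $\tau_0$ and a number $N$ in binary, decide whether the $N\times N$ square can be tiled with $\tau_0$ at the origin.

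## 3. Learning frameworks

### 3.1. Framework definitions

A *partial interpretation* is a pair $e=\langle e^{inc},e^{exc}\rangle$ of sets of atoms. A set *extends* $e$ if it includes $e^{inc}$ and is disjoint from $e^{exc}$. A *context-dependent partial interpretation* (CDPI) is a pair $x=\langle e,C\rangle$, where the *context* $C$ is a program without weak constraints.

The answer sets of $P\cup C$ that extend $e$ are the *accepting* answer sets of $P$ for $x$. We write $acc(P,x)$ for the set of their intersections with $At$. By (1), this is a set of models of $P$ that depends only on the type of $P$.

**Definition 1.** A program $P$ *covers* the positive (resp. negative) example $x$ if $acc(P,x)$ is non-empty (resp. empty). It covers the brave (resp. cautious) *ordering* $\langle x,y,op\rangle$ if $Y\mathrel{op}Y'$ holds for some (resp. every) pair $Y\in acc(P,x)$, $Y'\in acc(P,y)$.

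An $ILP^{context}_{LOAS}$ task $\langle B,S_M,E\rangle$ consists of a background program $B$, a set of rules $S_M$ and a finite collection $E$ of such examples. The two sides of each ordering must be among the positive examples. A *hypothesis* $H\subseteq S_M$ is an *inductive solution* if $B\cup H$ covers every example.

The framework $ILP_{LOAS}$ requires all contexts to be empty, and $ILP_{LAS}$ also forbids orderings. When $B$ is fixed, we apply terms such as "covers", "type" and "equivalent" to $H$, meaning $B\cup H$.

**Definition 2** ([4,5]). In a *noisy* task each example has a positive integer penalty, and $p(P,E)$ is the sum of the penalties of the examples that $P$ does not cover. The *score* of $H$ is $|H|+p(B\cup H,E)$, where the length $|H|$ is the number of literals in $H$. The *optimal solutions* are the hypotheses of least score.

Infinite penalties are also allowed in [5]. For our purposes they can be replaced by sufficiently large integers.

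**Definition 3** ([4]). Let $\mathcal S_1$ and $\mathcal S_2$ be sets of hypotheses. A framework *distinguishes* $\mathcal S_1$ from $\mathcal S_2$ with respect to $B$ if one of its tasks with background $B$ has every member of $\mathcal S_1$, and no member of $\mathcal S_2$, as an inductive solution. It *distinguishes them with penalties* if it has weighted examples $E$ such that $p(B\cup H_1,E)<p(B\cup H_2,E)$ for all $H_1\in\mathcal S_1$ and $H_2\in\mathcal S_2$.

We call either notion *closed* if two finite sets can be distinguished whenever each member of the first can be distinguished from each member of the second.

### 3.2. Tests and unions

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise. For sets $U,V$ of models of $P$, let

$$all^{U,V}_{op}(P)=[\,Y\mathrel{op}Y'\text{ for all }Y\in U,\ Y'\in V\,].$$

A *test* is a function $t_{x,y,op}(P)=all_{op}^{acc(P,x),\,acc(P,y)}(P)$. We abbreviate $t_{x,x,<}$ to $n_x$, so that $n_x(P)=[acc(P,x)=\emptyset]$. The tests of $ILP_{LOAS}$ are those with empty contexts, and the tests of $ILP_{LAS}$ are the $n_x$ with empty contexts.

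An integer function on programs is *expressible* in a framework if it differs by a constant from $p(\cdot,E)$ for some weighted examples $E$ of that framework.

**Lemma 1.** *The expressible functions of a framework are the integer linear combinations of its tests and the constant 1.*

**Proof.** With penalty $w$, a positive example costs $wn_x$ and a negative example costs $w(1-n_x)$. A cautious ordering costs $w(1-t_{x,y,op})$, and the brave ordering with the complementary operator costs $wt_{x,y,op}$. Each test is therefore available with either sign. To put the sides of an ordering among the positive examples, add each of them as both a positive and a negative example with penalty 1. This adds a constant. □

The next construction is a variant of one in the proof of [4, Proposition 18].

**Lemma 2.** *For any CDPIs $x_1,\dots,x_r$ there is a CDPI $x_1\oplus\dots\oplus x_r$ such that, for every $P$,*

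$$acc(P,x_1\oplus\dots\oplus x_r)=acc(P,x_1)\cup\dots\cup acc(P,x_r).$$

**Proof.** Take new *selector* atoms $s_1,\dots,s_r$ and the rule $1\{s_1,\dots,s_r\}1$. For each $i$, add the context of $x_i$ and hard constraints enforcing its partial interpretation, with $s_i$ appended to every body. Use the empty partial interpretation. Splitting on the selectors shows that the accepting answer sets are the sets $A\cup\{s_i\}$ with $A$ accepting for $x_i$. For $r=0$ the context is unsatisfiable, as required. □

## 4. Generality

In this section the framework is $ILP^{context}_{LOAS}$ unless stated otherwise, and any program over $At$ may serve as a hypothesis.

### 4.1. The expressible functions

We first define the two kinds of information about a ranking that penalties turn out to measure.

**Definition 4.** Let $P$ have set of models $M$ and ranking $K_1,\dots,K_k$. Its *segments* are the sets $T_i=K_1\cup\dots\cup K_i$ for $0\le i\le k$, and its *steps* are the pairs $(T_{i-1},T_i)$.

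1. For $S\subsetneq T\subseteq M$, the *step function* $step_{S,T}(P)$ is 1 if $(S,T)$ is a step of $P$, and 0 otherwise.
2. For disjoint $S,T\subseteq M$, the *tie function* $tie_{S,T}(P)$ is 0 unless both $S$ and $T$ are unions of tie classes. In that case it is $(-1)^r$, where $r$ is the number of tie classes outside $S\cup T$.

Tie functions ignore the order of the tie classes, and $tie_{M,\emptyset}$ is the constant 1.

**Proposition 1.** *On the programs of a fixed type, the following families have the same integer linear combinations:*

1. *all the functions $all^{U,V}_{op}$;*
2. *those for which $op$ is $<$ or $\neq$;*
3. *the step functions and tie functions.*

This bounds what penalties can do within one type. The next theorem shows that the bound is attained, and that different types can be treated independently.

**Theorem 1.** *An integer function on programs is expressible if and only if its restriction to each type is an integer linear combination of step functions and tie functions.*

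**Proof.** On a fixed type the sets $acc(P,x)$ are constant. Every test therefore restricts to some $all^{U,V}_{op}$, and necessity follows from Lemma 1 and Proposition 1.

For sufficiency, let $\Lambda$ be the set of integer combinations of tests whose operator is $<$ or $\neq$. Both operators are irreflexive, so for either of them and any CDPI $z$,

$$t_{x\oplus z,\;y\oplus z,\;op}=t_{x,y,op}\cdot n_z .$$

Hence $\Lambda$ is closed under multiplication by $n_z$ and by $1-n_z$.

For $X\subseteq Y\subseteq At$, let $z_{X,Y}$ have partial interpretation $\langle Y,At\setminus Y\rangle$. Its context $C$ consists of the facts in $X$ and the rules `a :- b` for all $a,b\in Y\setminus X$. Then $Mod(C,Y)=\{X,Y\}$. So $acc(P,z_{X,Y})$ is $\{Y\}$ if $Mod(P,Y)\cap\{X,Y\}=\{Y\}$, and is empty otherwise.

Thus $n_{z_{Y,Y}}(P)$ tells us whether $Y$ is a model. If it is, then for $X\ne Y$ the value $n_{z_{X,Y}}(P)$ tells us whether $X\in Mod(P,Y)$. These values determine the type of $P$ and are determined by it. The indicator function $\chi_\sigma$ of a type $\sigma$ is therefore a product of factors $n_z$ and $1-n_z$.

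For a set $U$ of models of $\sigma$, let $x_U=\bigoplus_{Y\in U}z_{Y,Y}$. When $op$ is $<$ or $\ne$, the function $\chi_\sigma\cdot t_{x_U,x_V,op}$ belongs to $\Lambda$. It equals $all^{U,V}_{op}$ on $\sigma$ and vanishes elsewhere. By Proposition 1, $\Lambda$ contains every step function and tie function of $\sigma$, extended by zero. Summing over the finitely many types completes the proof. □

The noisy many-to-many-distinguishability class can now be read off.

**Corollary 1.** *Finite sets $\mathcal S_1$ and $\mathcal S_2$ cannot be distinguished with penalties if and only if the following holds. For some type, there are probability distributions on the members of $\mathcal S_1$ of that type and on the members of $\mathcal S_2$ of that type under which each step function and each tie function has the same expectation.*

**Proof.** Map each hypothesis to the vector of all step and tie functions of all types, extended by zero. Two finite sets of integer vectors are strictly separated by an integer linear functional exactly when their convex hulls are disjoint. Distributions as in the statement give a common point of the hulls. Conversely, a common point gives two distributions that put equal mass on each type, because of the coordinates $tie_{M,\emptyset}$. Condition both on a type of positive mass. □

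### 4.2. Hypotheses without weak constraints

**Corollary 2.** *Every integer function of the type is expressible. In particular, distinguishability with penalties is closed on hypotheses without weak constraints, for any background knowledge.*

**Proof.** The first claim follows from Theorem 1, using only the functions $tie_{M,\emptyset}$. Two hypotheses without weak constraints that have the same type are equivalent, so they cover the same examples. If $\mathcal S_1$ and $\mathcal S_2$ are pairwise distinguishable, they therefore share no type. Give the value 0 to the types in $\mathcal S_1$ and 1 to all others. □

**Example 1.** Let $B$ be `0{a,b}1.` Let $\mathcal S_1$ consist of the empty hypothesis and {`:- a.` `:- b.`}, and let $\mathcal S_2$ consist of {`:- a.`} and {`:- b.`}. In every context, the answer sets of each member of $\mathcal S_2$ lie between those of the two members of $\mathcal S_1$. Any example covered by both members of $\mathcal S_1$ is thus covered by all four hypotheses, so the sets cannot be distinguished without penalties.

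Now take the positive examples $\langle\{a\},\emptyset\rangle$ and $\langle\{b\},\emptyset\rangle$, with empty contexts and penalty 1. Add a negative example with empty partial interpretation, context `:- not a, not b.` and penalty 2. Each member of $\mathcal S_1$ pays 2, and each member of $\mathcal S_2$ pays 3.

### 4.3. Hypotheses with weak constraints

Closure fails as soon as two independent preferences can be learned.

**Example 2.** Consider the following background knowledge and weak constraints.

```
B:   0{a,b}2.   :~ a.[1@2]   :~ b.[1@1]
W1:  :~ not a, not b.[2@1]
W2:  :~ a, not b.[2@1]
```

The program $B$ ranks its models as $\emptyset<\{b\}<\{a\}<\{a,b\}$. Adding $W_1$ exchanges the first two, and adding $W_2$ exchanges the last two. The type and the tie classes never change. Counting steps and applying Theorem 1 gives

$$p(B,E)+p(B\cup\{W_1,W_2\},E)=p(B\cup\{W_1\},E)+p(B\cup\{W_2\},E)$$

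for every $E$. No choice of contexts, orderings and penalties favours "both or neither" over "exactly one", although any two of these hypotheses can be distinguished.

We can say exactly which pairs of programs suffer from this problem. If $P$ and $Q$ have the same type, their common segments cut the set of models into consecutive *windows*. A window on which the two rankings differ is an *order window* if $P$ and $Q$ have the same tie classes in it, and a *tie window* otherwise.

**Proposition 2.** *Let $P$ and $Q$ have the same type. There is an expressible function that is smaller at both $P$ and $Q$ than at every program equivalent to neither if and only if the rankings differ on at most one window or there is no order window.*

### 4.4. A most general framework

The two answer sets compared by an ordering are chosen independently. Allowing them to be coordinated removes the identity of Example 2, and all others like it.

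**Definition 5.** A *linked ordering* is a tuple $\langle x,y,op,L\rangle$, where $L$ is a set of atoms. It is covered in the same way as $\langle x,y,op\rangle$, except that only pairs of accepting answer sets that agree on $L$ are considered. The framework $ILP^{link}_{LOAS}$ extends $ILP^{context}_{LOAS}$ with brave and cautious linked orderings.

**Theorem 2.** *The functions expressible in $ILP^{link}_{LOAS}$ are exactly the integer functions that are constant on equivalence classes. Hence its distinguishability with penalties is closed.*

**Proof.** By (1), equivalent programs cover the same linked orderings. Lemma 1 holds for linked tests with the same proof.

Build $x=x_1\oplus\dots\oplus x_r$ and $y=y_1\oplus\dots\oplus y_r$ with the same selectors, and let $L$ be the set of selectors. The test of $\langle x,y,<,L\rangle$ is $\prod_i t_{x_i,y_i,<}$. So every integer polynomial in tests with operator $<$ is expressible.

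The tests $n_{z_{X,Y}}$ determine the type, and the tests $t_{z_{Y,Y},z_{Y',Y'},<}$ then determine the ranking. The indicator of each equivalence class is therefore such a polynomial. Closure follows as in Corollary 2. □

No framework that treats equivalent programs alike can distinguish more pairs of finite sets. The extension also preserves the complexities established in [4]. Covering the positive examples and brave orderings is still an NP condition, and covering the others is still a co-NP condition. Verification thus remains DP-complete and satisfiability remains $\Sigma^P_2$-complete, with hardness inherited from $ILP^{context}_{LOAS}$.

## 5. Complexity

We now ask whether a given set of hypotheses can be singled out from the rest of a hypothesis space.

**Definition 6.** An *isolation* problem has as input a program $B$, a finite set of rules $S_M$ and a non-empty list $\mathcal S$ of subsets of $S_M$, called the *targets*.

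1. *Exact isolation* asks whether $\mathcal S$ is the set of inductive solutions of some task $\langle B,S_M,E\rangle$ without penalties.
2. *Isolation by penalty* asks whether $\mathcal S$ can be distinguished with penalties from $2^{S_M}\setminus\mathcal S$.
3. *Isolation by score* asks whether $\mathcal S$ is the set of optimal solutions of some noisy task $\langle B,S_M,E\rangle$.

Table 1 summarises the results.

**Table 1.** The complexity of isolation.

| Framework | Exact | By penalty | By score |
|---|---|---|---|
| $ILP_{LAS}$ | $\Pi^P_3$-complete | EXPTIME-complete | NEXPTIME-complete |
| $ILP_{LOAS}$ | $\Pi^P_3$-complete | EXPTIME-complete | NEXPTIME-complete |
| $ILP^{context}_{LOAS}$ | $\Pi^P_2$-complete | EXPTIME-complete | NEXPTIME-complete |

### 5.1. Upper bounds

**Proposition 3.** *Exact isolation is in $\Pi^P_3$ for $ILP_{LAS}$ and $ILP_{LOAS}$, and in $\Pi^P_2$ for $ILP^{context}_{LOAS}$.*

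With contexts there are infinitely many examples, and even Theorem 1 leaves doubly exponentially many generators. The next proposition avoids listing them by computing their Gram matrix in closed form.

**Proposition 4.** *For each of the three frameworks, isolation by penalty is in EXPTIME and isolation by score is in NEXPTIME.*

### 5.2. Lower bounds

The reductions use exponentially many independent copies of the exchange in Example 2, controlled by polynomially many rules.

**Definition 7.** A *switch family* consists of a finite set $\Omega$, a set $Z$ of bit strings of equal length, and for each $z\in Z$ a function

$$d_z(G)=a_z+2\sum_{u\in G}a_{z,u}\qquad(G\subseteq\Omega),$$

where $a_z$ is odd, $|a_z|\le 2|\Omega|+1$ and $a_{z,u}\in\{-1,0,1\}$. It is given by a circuit that recognises $Z$ and computes the coefficients from $z$. We put $s_z(G)=[d_z(G)>0]$, and $f_w=\sum_z w_zs_z$ for $w\in\mathbb Z^Z$.

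For any $G^*\subseteq\Omega$, the function $1-2|G\,\triangle\,G^*|$ has the required form, and is positive only at $G^*$. We call it the *guard* for $G^*$.

**Proposition 5.** *For each of the three frameworks, a switch family can be translated in polynomial time into $B$ and $S_M$, with a polynomial-time injection $G\mapsto H_G$ from subsets of $\Omega$ to hypotheses, such that:*

1. *$|H_G|-|G|$ is constant.*
2. *Up to additive constants, the functions $G\mapsto p(B\cup H_G,E)$ are exactly the functions $f_w$. For a given $E$, one can choose $w$ with each $|w_z|$ at most the sum of the penalties in $E$.*
3. *Some task without penalties has exactly the hypotheses $H_G$ as its solutions.*

Switch families can in turn simulate exponentially large systems of inequalities.

**Definition 8.** A *sparse system* has a variable $v=(j,b)$ for each *slot* $j\in\{1,\dots,k\}$ and each $b\in\{0,1\}^\ell$, where $k,\ell\ge1$ are given in unary. Its inequalities have the form

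$$\varepsilon\sum_{v\in F}w_v+c>0,$$

where $\varepsilon\in\{+1,-1\}$, $c\in\{0,2\}$, and $F$ is a non-empty set with at most one variable in each slot. The system is given by a circuit that recognises its triples $(\varepsilon,F,c)$. It is *homogeneous* if $c$ is always 0.

**Proposition 6.** *From a sparse system one can construct in polynomial time a switch family, whose indices include the variables, and two distinct sets $G_0,G_1\subseteq\Omega$, such that:*

1. *The system has an integer solution if and only if, for some $w$, the minimisers of $f_w(G)+|G|$ are exactly $G_0$ and $G_1$.*
2. *If the system is homogeneous, it has an integer solution if and only if some $f_w$ is smaller at both $G_0$ and $G_1$ than at every other set. Every such $w$ restricts to a solution.*

**Proposition 7.** *Integer solvability of sparse systems is NEXPTIME-hard, and is EXPTIME-hard for homogeneous systems. For infinitely many $n$ there is a solvable homogeneous system, with a description of size polynomial in $n$, each of whose integer solutions has an entry of absolute value greater than $2^{2^n}$.*

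**Proposition 8.** *Exact isolation is $\Pi^P_3$-hard for $ILP_{LAS}$ and $ILP_{LOAS}$. All three isolation problems are $\Pi^P_2$-hard for $ILP^{context}_{LOAS}$ and $ILP^{link}_{LOAS}$.*

### 5.3. Complexity of isolation for each framework

**Theorem 3.** *The classifications in Table 1 hold. The EXPTIME and NEXPTIME lower bounds hold with two targets.*

**Proof.** Propositions 3 and 8 give the first column, and Proposition 4 gives the other upper bounds.

Apply Proposition 6 and then Proposition 5 to a sparse system, and take the targets $H_{G_0}$ and $H_{G_1}$. Hypotheses that are not of the form $H_G$ can be ignored, since giving large penalties to the examples of Proposition 5(3) excludes them at no cost to any $H_G$.

By Propositions 5 and 6, the targets can be isolated by score exactly when the system has an integer solution. For a homogeneous system, the same is true of isolation by penalty. Proposition 7 gives the lower bounds. □

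Two targets are the fewest for which penalties affect distinguishability at all [4, Section 5.4.2]. The gap between the last two columns comes from the requirement that penalties be integers. With rational penalties, isolation by score would also be a linear program of exponential size.

**Theorem 4.** *For each of the three frameworks and infinitely many $n$, there is an instance of size polynomial in $n$ whose two targets can be isolated by penalty, but only by examples whose penalties sum to more than $2^{2^n}$.*

**Proof.** Apply the preceding reduction to the last family in Proposition 7. By Propositions 5(2) and 6(2), any isolating examples yield an integer solution whose entries are bounded in absolute value by the sum of the penalties. □

Where closure holds, the exponential complexity disappears.

**Theorem 5.** *Isolation by penalty and isolation by score are $\Pi^P_2$-complete for $ILP^{link}_{LOAS}$. They are in $\Pi^P_2$ for $ILP^{context}_{LOAS}$ when $S_M$ contains no weak constraints.*

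**Proof.** By Theorem 2 and Corollary 2, in both cases the equivalence classes of hypotheses can be given arbitrary integer penalties, up to a common constant.

Isolation by penalty is thus possible exactly when no non-target is equivalent to a target. Isolation by score is possible exactly when equivalent targets have equal length and every non-target equivalent to a target is longer than that target.

Inequivalence is in NP. It is witnessed by sets $X\subseteq Y$ on which the types differ, or by two common models that are compared differently. Both conditions are therefore in $\Pi^P_2$. Hardness is part of Proposition 8. □

## 6. Related work

The distinguishability classes, the question of closure and the first example in which penalties add generality are due to Law, Russo and Broda [4]. The noisy framework is developed in [5,11], and [5] shows that its verification and satisfiability problems are DP-complete and $\Sigma^P_2$-complete. Those problems take the examples as input, whereas isolation asks whether suitable examples exist. In this respect it resembles teaching [12], with a set of targets and with weighted examples. We know of no earlier characterisation of the expressible functions, or classification of the isolation problems.

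### 6.1. Relation to random utility

Step functions have a history in the theory of stochastic choice. Falmagne [13] characterised the choice probabilities that arise from distributions over strict rankings. Fiorini [14] showed that Möbius inversion turns these probabilities into flows along chains of segments. Davis-Stober et al. [15] use the corresponding network for rankings with ties. The part of Proposition 1 that concerns steps adapts this idea.

Example 2 is an ASP form of Fishburn's example of non-identifiability [16]. For strict rankings, the criterion of Proposition 2 is the one found by Turansick [17] and by Doignon and Saito [18], whose result covers all acyclic networks. Tie windows behave differently here, because ordering examples also give access to the tie functions, which in general are not linear functions of the flow.

### 6.2. Relation to succinct problems

The EXPTIME-hardness in Proposition 7 is a succinct counterpart of the P-hardness of linear programming [19], in the spirit of [20]. The work specific to learning lies in Propositions 5 and 6. They show that a polynomial number of rules can force a teacher to solve such a system, whichever examples the teacher uses. For context-dependent examples, this last point depends on Theorem 1.

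## 7. Conclusion

Penalties were introduced to tolerate mislabelled examples, but they also change what a learning task can specify. Together with contexts, they can impose any ranking on the strong equivalence classes of programs without weak constraints. Within a class, they measure preferences only through step functions and tie functions, and linked orderings remove that restriction. For the existing frameworks, deciding whether two given hypotheses can be made exactly the optimal solutions is NEXPTIME-complete, even though the programs are propositional.

We have not treated first-order programs, or the noisy versions of brave induction, cautious induction and induction of stable models. The proof of Theorem 1 also uses choice rules and new atoms in contexts. It would be useful to know which functions remain expressible when contexts contain only facts.

## Appendix A. Proofs

### A.1. Proofs from Section 4

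**Proof of Proposition 1.** Let $M$ be the set of models. Family 2 is contained in family 1.

*Family 1 is generated by family 3.* If $U$ or $V$ is empty, then $all^{U,V}_{op}=1=tie_{M,\emptyset}$. Otherwise each ranking has exactly one step $(S,T)$ with $V\cap S=\emptyset$ and $V\cap T\ne\emptyset$. For this step:

- $all^{U,V}_{<}=1$ if and only if $U\subseteq S$;
- $all^{U,V}_{\le}=1$ if and only if $U\subseteq T$;
- $all^{U,V}_{=}=1$ if and only if $U\cup V\subseteq T\setminus S$.

Each of these functions is therefore a sum of step functions. The operators $>$ and $\ge$ follow by exchanging $U$ and $V$.

The function $all^{U,V}_{\neq}$ says that no tie class meets both $U$ and $V$. Taking a product over the tie classes $K$,

$$all^{U,V}_{\neq}=\prod_K\big([K\cap V=\emptyset]+[K\cap U=\emptyset]-[K\cap(U\cup V)=\emptyset]\big).$$

Expand the product. Let $S$ be the union of the classes that contribute the first term, and $T$ the union of those that contribute the second. The resulting summand is non-zero exactly when $U\subseteq S$ and $V\subseteq T$. Hence

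$$all^{U,V}_{\neq}=\sum_{S\supseteq U,\ T\supseteq V,\ S\cap T=\emptyset}tie_{S,T}.\tag{2}$$

*Family 3 is generated by family 2.* Order the pairs of disjoint sets by componentwise inclusion. The equations (2) are triangular with diagonal entries 1, so they can be solved over the integers for the tie functions.

For $S\subseteq T\subseteq M$, we have $all_<^{S,M\setminus T}=1$ exactly when some segment lies between $S$ and $T$. Indeed, both conditions say that the least segment containing $S$ is contained in $T$. The segments between $S$ and $T$ are consecutive, so if there are any, they outnumber the steps between them by one.

Put $\eta_{S,S}=[S\text{ is a segment}]$, and $\eta_{S,T}=-step_{S,T}$ for $S\subsetneq T$. Then

$$all_<^{S,M\setminus T}=\sum_{S\subseteq S'\subseteq T'\subseteq T}\eta_{S',T'}.$$

These equations are triangular with diagonal entries 1 under inclusion of intervals. Solving them gives the step functions. □

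**Proof of Proposition 2.** Call a program a *hybrid* if it has the type of $P$ and $Q$, has all their common segments, and ranks each window as $P$ does or as $Q$ does.

Define $h$ to be 1 on all other types. On the type of $P$, let $h$ count the steps that belong to neither $P$ nor $Q$. By Theorem 1, $h$ is expressible. A sequence of steps can pass from those of $P$ to those of $Q$ only at a common segment, so $h$ vanishes exactly on the hybrids. There are finitely many equivalence classes, and we may add a large multiple of $h$ to any function. It therefore suffices to consider hybrids.

If the rankings differ on at most one window, every hybrid is equivalent to $P$ or to $Q$.

Suppose that all the differing windows are tie windows. In each such window $j$, choose models $Y_j,Y'_j$ that are tied in exactly one of $P$ and $Q$. Whether they are tied in a hybrid reveals its choice in that window. Models in different windows are never tied. So, for any set $J$ of these windows, on hybrids we have

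$$all_{\neq}^{\{Y_j\mid j\in J\},\,\{Y'_j\mid j\in J\}}=\prod_{j\in J}[Y_j\text{ and }Y'_j\text{ are not tied}].$$

These products generate every integer function of the choices, including one that separates $P$ and $Q$ from the other hybrids.

Finally, suppose that there is an order window and at least one other differing window. Let $P'$ and $Q'$ be the hybrids obtained by exchanging the rankings of $P$ and $Q$ on the order window. Neither is equivalent to $P$ or $Q$. The exchange preserves the tie classes of each program and the combined multiset of steps. By Theorem 1, every expressible $f$ satisfies $f(P)+f(Q)=f(P')+f(Q')$, which rules out separation. □

### A.2. Proofs of the upper bounds in Section 5

**Proof of Proposition 3.** Pooling the examples of two tasks intersects their solution sets. So $\mathcal S$ can be isolated exactly when every non-target $H$ is excluded by some task that all the targets solve. Such a task can be cut down to one example that $H$ fails, together with its two positive examples if it is an ordering.

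Without contexts, these examples can be taken to have polynomial size, as atoms outside $At$ are always false. Coverage can be checked with an NP oracle. This gives the bound $\Pi^P_3$.

For contexts, call a CDPI *simple* if it has the form $\langle\langle Y,At\setminus Y\rangle,D\rangle$, where $D$ is a definite program over $Y$ with at most $|Y|$ rules. For a union of polynomially many simple CDPIs, $acc$ is computable in polynomial time.

*Claim.* If $Y\in acc(P,x)$, there is a simple $z$ with $acc(P,z)=\{Y\}$ and with $acc(Q,z)\subseteq acc(Q,x)$ for every $Q$.

Let $x=\langle e,C\rangle$, and let $A$ be an accepting answer set of $P$ with $A\cap At=Y$. The family $\mathcal K=\{Z\cap At\mid Z\in Mod(C,A)\}$ contains $Y$ and is closed under intersection. Since $A\in AS(P\cup C)$, equation (1) shows that $A$ is the only member of $Mod(C,A)$ containing $Y$. Hence, for every $Q$,

$$A\in AS(Q\cup C)\iff Mod(Q,Y)\cap\mathcal K=\{Y\}.\tag{3}$$

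Start with $D=\emptyset$, and let $X$ be the least member of $Mod(P\cup D,Y)$. If $X\ne Y$, then $X\notin\mathcal K$ by (3). The least member of $\mathcal K$ containing $X$ then has an atom $a\notin X$. Add to $D$ the rule with head $a$ and body $X$, and repeat.

The set $X$ grows each time, so after at most $|Y|$ additions we have $Y\in AS(P\cup D)$. Every added rule holds in all members of $\mathcal K$, so $\mathcal K\subseteq Mod(D,Y)$. By (3), $Y\in AS(Q\cup D)$ implies $A\in AS(Q\cup C)$. This proves the claim.

Now consider a cut-down task, whose coverage is determined by $n_x$, $n_y$ and one test $t_{x,y,op}$. For each of the $|\mathcal S|+1$ programs involved, choose a member of $acc(P,x)$ and a member of $acc(P,y)$ wherever these exist. If the test is 0, choose a pair that witnesses this.

Replace $x$ and $y$ by the unions of the corresponding simple CDPIs. The sets $acc$ can only shrink, and they keep the chosen members. All three values are therefore preserved on these programs. The existence of an excluding task is thus in NP, and isolation is in $\Pi^P_2$. □

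**Proof of Proposition 4.** Let $m=2^{|S_M|}$. Form a matrix $\Phi$ with one row for each hypothesis. For $ILP_{LAS}$ and $ILP_{LOAS}$, its columns are the constant 1 and the tests, of which exponentially many suffice. For $ILP^{context}_{LOAS}$, its columns are the step and tie functions of all types, extended by zero.

In each case, the integer combinations of the columns are the restrictions of the expressible functions. The entries lie in $\{-1,0,1\}$. Each column has a description of exponential size, from which it can be computed in exponential time.

*Isolation by penalty.* After clearing denominators, the question is whether the rational column space of $\Phi$ contains a vector $f$ with $f(H)+1\le f(H')$ for all targets $H$ and non-targets $H'$. This column space equals that of the $m\times m$ matrix $\Gamma=\Phi\Phi^{\mathsf T}$. It suffices to compute $\Gamma$ in exponential time, as we then have a linear program of exponential size.

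Without contexts this is immediate. With contexts, first compute the type and ranking of every hypothesis. The entry of $\Gamma$ for programs $P$ and $Q$ is 0 if their types differ. Otherwise, let $J$ range over the minimal non-empty sets that are unions of tie classes in both programs. These sets partition the models. If $k_P(J)$ and $k_Q(J)$ count the tie classes in $J$, then

$$\Gamma_{P,Q}=\#\{\text{common steps of }P\text{ and }Q\}+\prod_J\big(2+(-1)^{k_P(J)+k_Q(J)}\big).$$

Indeed, $tie_{S,T}(P)\,tie_{S,T}(Q)$ is non-zero exactly when each $J$ lies in $S$, in $T$, or outside both. These three options contribute the factors $1$, $1$ and $(-1)^{k_P(J)+k_Q(J)}$. The formula can be evaluated in exponential time.

*Isolation by score.* The lattice generated by the columns is already generated by at most $m+m\log_2m$ of them. To see this, start with a maximal linearly independent set of columns. By Hadamard's inequality, the lattice they generate has determinant at most $m^{m/2}$. Adding a column outside the current lattice at least halves the determinant, and a lattice of integer vectors has determinant at least 1.

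Guess that many columns. It remains to decide whether some integer combination $f$ of them makes $f(H)+|H|$ constant on the targets and larger elsewhere. This is an integer program of exponential size, so the problem is in NEXPTIME. □

### A.3. Proofs of the lower bounds in Section 5

For $ILP_{LAS}$ we need to evaluate a circuit without letting the examples see its gates or the hypothesis.

**Lemma 3.** *Let $Vis$ be a set of atoms, and let $\psi(I,G)$ be a circuit with inputs $I\subseteq Vis$ and $G\subseteq\Omega$. Suppose that we are given $I^+$ and $I^-$ with $\psi(I^+,G)=1$ and $\psi(I^-,G)=0$ for all $G$. In polynomial time one can construct $B$ and $S_M$ without weak constraints, and a set of atoms $Aux$, such that each $G$ has a hypothesis $H_G$ of length $|\Omega|+|G|$ with*

$$AS(B\cup H_G)=\{I\cup Aux\mid\psi(I,G)=1\}.$$

*The hypotheses $H_G$ are distinct, and are exactly the solutions of some $ILP_{LAS}$ task.*

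**Proof.** For each $u\in\Omega$, put the rule `u :- not f.` and the fact `u'.` in $S_M$, where `f` occurs in no head. These have lengths 2 and 1. Let $H_G$ contain the first rule if $u\in G$, and the second otherwise.

Push the negations of $\psi$ to its inputs, and read $u'$ for $\neg u$. This gives a circuit $\psi'(I,H)$ that is monotone in the heads of $H$. Define

$$
\varphi(I,H)=\begin{cases}
\bigwedge_u(u\vee u')&\text{if }I=I^+,\\
\bigvee_u(u\wedge u')&\text{if }I=I^-,\\
\psi'(I,H)&\text{otherwise.}
\end{cases}
$$

This too is a circuit of AND and OR gates over the heads and the literals of $Vis$. Also $\varphi(I,H_G)=\psi(I,G)$.

Let $Aux$ consist of the heads and one atom for each gate, with `ok` for the output. The program $B$ chooses the atoms of $Vis$ freely and defines the gates by normal rules. It also contains `:- not ok.` and the rule `g :- ok.` for every $g\in Aux$.

Once $I$ is chosen and `f` is set to false, what remains is a definite program and one constraint. Its least model contains `ok` exactly when $\varphi(I,H)=1$, and it then equals $Aux$. So $AS(B\cup H)=\{I\cup Aux\mid\varphi(I,H)=1\}$ for every $H$.

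Finally, take the positive example $\langle I^+,Vis\setminus I^+\rangle$ and the negative example $\langle I^-,Vis\setminus I^-\rangle$. A hypothesis covers both exactly when it contains one rule from each pair. □

**Proof of Proposition 5.**

*Case 1: $ILP_{LAS}$.* Using two tag bits and a parity bit, encode the indices $z\in Z$ as distinct sets $I_z\subseteq Vis$ of even size, and reserve two further even sets $I^+$ and $I^-$. Let $\psi(I,G)$ be 1 if $|I|$ is odd or $I=I^+$, be $s_z(G)$ if $I=I_z$, and be 0 otherwise. Lemma 3 gives parts 1 and 3.

For a partial interpretation $e$, the sets $I$ such that $I\cup Aux$ extends $e$ form a subcube, possibly empty. A subcube with more than one member contains a set of odd size. On the hypotheses $H_G$, every test is therefore constant or equal to some $1-s_z$. Each $1-s_z$ is obtained from $\langle I_z,Vis\setminus I_z\rangle$. This proves part 2, including the bound on $w$.

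*Case 2: $ILP_{LOAS}$ and $ILP^{context}_{LOAS}$.* Build a circuit whose inputs are a string $z$ and one further bit $b$. It tests whether $z\in Z$, and has the following outputs:

- $q_u$, for $u\in\Omega$, which is true if $b=1$ and $a_{z,u}=1$, or if $b=0$ and $a_{z,u}=-1$;
- $o_j$, for $1\le j\le2|\Omega|+1$, which is true if $b=1$ and $a_z\ge j$, or if $b=0$ and $a_z\le-j$.

Let $At$ have an atom for each input and gate. The program $B$ chooses all atoms freely, and has hard constraints requiring correct gate values and $z\in Z$. It has one model $Y_{z,b}$ for each $z\in Z$ and $b\in\{0,1\}$, and every model is an answer set.

Add to $B$ the weak constraints `:~ z_i.[1@i+1]` for the bits $z_1,z_2,\dots$ of $z$, and `:~ o_j.[1@1,j]` for all $j$. Let $S_M$ consist of the weak constraints `:~ q_u.[2@1,u]`, and let $H_G$ contain those with $u\in G$. Part 1 holds, and part 3 holds with no examples.

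Under $B\cup H_G$, the level 1 cost of $Y_{z,1}$ minus that of $Y_{z,0}$ is $d_z(G)$, which is odd. The ranking is therefore strict. It lists the pairs $\{Y_{z,0},Y_{z,1}\}$ consecutively in a fixed order, with $Y_{z,0}$ first exactly when $s_z(G)=1$. Comparing the complete descriptions of these two answer sets is a test with empty contexts whose value is $s_z(G)$. So every $f_w$ is obtained.

Conversely, for each $s\in\{0,1\}^Z$, take a program $P_s$ of the type of $B$ whose ranking has this form, with the pair $z$ ordered according to the bit $s_z$. The tie functions of $P_s$ do not depend on $s$, and each step function depends on at most one bit. By Theorem 1,

$$p(P_s,E)=\text{constant}+\sum_z w_zs_z$$

for some integers $w_z$. Each $w_z$ is the difference of two values of $p(\cdot,E)$, which gives the bound. As $B\cup H_G$ is equivalent to the program $P_s$ with $s_z=s_z(G)$, part 2 follows. □

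**Proof of Proposition 6.** By adding a slot, we may assume that some variable $v^*$ occurs in no inequality. Put $K=(k+2)\ell$. Let $\Omega$ be the disjoint union of a set $D$ of $2\ell-1$ elements, a list of $K+2$ padding elements, and

$$\{+,-\}\times\{1,\dots,k\}\times\{1,\dots,\ell\}\times\{0,1\}.$$

For a variable $v=(j,b)$, let $code^\varepsilon(v)=\{(\varepsilon,j,i,b_i)\mid 1\le i\le\ell\}$.

To form $G(\varepsilon,F,c)$, take the union of $code^\varepsilon(v)$ over $v\in F$, add $D$ if $\varepsilon$ is negative, and pad to size $K+c$ with an initial part of the list. Let $G_0=G(+,\emptyset,0)$ and $G_1=G(-,\emptyset,0)$. A set is *legal* if it is $G_0$, $G_1$, or $G(\varepsilon,F,c)$ for an inequality of the system. Legality is decidable in polynomial time.

The switch family has a guard for each illegal set. For each variable $v$ it also has

$$d_v(G)=1-2\ell+2|G\cap D|+2|G\cap code^+(v)|-2|G\cap code^-(v)|.$$

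Since $F$ has at most one variable in each slot, $code^\varepsilon(v)\subseteq G(\varepsilon,F,c)$ exactly when $v\in F$. Hence

$$s_v(G(+,F,c))=[v\in F],\qquad s_v(G(-,F,c))=[v\notin F].$$

Write $w(F)=\sum_{v\in F}w_v$, and let $W$ be the sum of $w_v$ over all variables. Guards contribute nothing on legal sets, so

$$
\begin{aligned}
f_w(G_0)&=0,& f_w(G(+,F,c))&=w(F),\\
f_w(G_1)&=W,& f_w(G(-,F,c))&=W-w(F).
\end{aligned}\tag{4}
$$

Suppose that the minimisers of $f_w(G)+|G|$ are exactly $G_0$ and $G_1$. These have equal size, so $W=0$. Comparing each other legal set with $G_0$ gives $\varepsilon w(F)+c>0$, so $w$ solves the system.

Suppose instead that the system is homogeneous and that $f_w$ is smaller at $G_0$ and $G_1$ than elsewhere. Compare $G(+,F,0)$ with $G_0$, and $G(-,F,0)$ with $G_1$. By (4), $\varepsilon w(F)>0$ in both cases.

Conversely, take an integer solution and change $w_{v^*}$ so that $W=0$. By (4), the value of $f_w(G)+|G|$ is $K$ at $G_0$ and $G_1$, and greater at all other legal sets. If the system is homogeneous, $f_w$ itself is 0 at $G_0$ and $G_1$ and positive at all other legal sets. Sufficiently large weights on the guards extend both conclusions to the illegal sets. □

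**Proof of Proposition 7.**

*General systems.* Given a tiling instance, use a variable $(i,j,\tau)$ for each cell and tile, placed in the slot $(i\bmod2,\ j\bmod2,\ \tau)$. Require:

- $w_{(0,0,\tau_0)}>0$;
- $\sum_\tau w_{(i,j,\tau)}>0$ for each cell;
- $-w_v-w_{v'}+2>0$ whenever $v$ and $v'$ put incompatible tiles on adjacent cells.

The indicator vector of a tiling is a solution. Conversely, given an integer solution, choose in each cell a tile of weight at least 1, taking $\tau_0$ at the origin. The last inequalities ensure that this is a tiling.

*Homogeneous systems.* Fix a deterministic one-tape machine that decides an EXPTIME-complete language within $2^{q(n)}$ steps, where $q(n)\ge n$ is a polynomial. For an input of length $n$, put $N=3\cdot2^{q(n)}$ and run the machine on a circular tape of $N$ cells, recording the state in the scanned cell.

We may assume that the configuration stays fixed after halting, and that the input is rejected exactly when cell 0 holds a fixed symbol $rej$ at time $N$. The content of cell $i$ at time $t+1$ is a function $\delta$ of the contents of cells $i-1$, $i$ and $i+1$ at time $t$. We define $\delta$ arbitrarily on triples that cannot occur.

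Use a variable $(t,i,\gamma)$ for each time $0\le t\le N$, cell $i$ and symbol $\gamma$, placed in the slot $(t\bmod2,\ i\bmod3)$. Call it *true* if cell $i$ holds $\gamma$ at time $t$. Write $y(t,i,\gamma)=(-1)^tw_{(t,i,\gamma)}$, and require:

- $y(0,i,\gamma)>0$ for each true variable at time 0;
- $y(t+1,i,\delta(\alpha,\beta,\gamma))>y(t,i-1,\alpha)+y(t,i,\beta)+y(t,i+1,\gamma)$ for all $t<N$ and all $i,\alpha,\beta,\gamma$;
- $y(N,0,rej)<0$.

In terms of $w$, each inequality has the form $\varepsilon w(F)>0$. Its variables lie in different slots, because 3 divides $N$. The inequalities are recognisable in polynomial time, so this is a homogeneous sparse system.

By induction on $t$, in any integer solution every true variable at time $t$ has $y\ge3^t$. So there is no solution if the input is rejected.

If the input is accepted, put $y=4^t$ on true variables and $y=4^t-4^{N+1}$ on the others. The first and last requirements hold. In the second, if all three variables on the right are true, then so is the one on the left, and $4^{t+1}>3\cdot4^t$. Otherwise the right side is at most $3\cdot4^t-4^{N+1}$, which is less than either possible value of the left side.

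Thus the system is solvable exactly for accepted inputs. Every integer solution then has an entry of absolute value at least $3^N>2^{2^n}$, and there are accepted inputs of infinitely many lengths. □

**Proof of Proposition 8.**

*Frameworks without contexts.* Consider a formula

$$\forall G\subseteq\Omega_0\ \ \exists I_1\subseteq V_1\ \ \forall I_2\subseteq V_2:\ \theta(G,I_1,I_2),$$

with $V_2\neq\emptyset$. Take new elements $t_1,t_2,t_3,g$, and put $\Omega=\Omega_0\cup\{t_1,t_2,t_3\}$ and $Vis=V_1\cup V_2\cup\{g\}$. Let $I^+=\{g\}$ and $I^-=Vis$. If $g\in I$, let $\psi(I,G)=[I=I^+]$. Otherwise write $I=I_1\cup I_2$ and let

$$
\psi(I,G)=\begin{cases}
[I_2=\emptyset]&\text{if }G=\{t_1\},\\
[I_2=V_2]&\text{if }G=\{t_2\},\\
1&\text{if }G=\{t_3\},\\
[\neg\theta(G\cap\Omega_0,I_1,I_2)]&\text{otherwise.}
\end{cases}
$$

Apply Lemma 3, with the three targets $H_{\{t_i\}}$. That lemma excludes the hypotheses that are not of the form $H_G$.

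Consider a non-target $H_G$. Its answer sets are among those of the third target, so no negative example covered by the targets excludes it. Orderings do not help either. All answer sets are tied, so an ordering is covered by all or by none of the hypotheses that cover its two positive examples.

Suppose that a positive example $e$ is covered by the targets but not by $H_G$. Then $I^+\cup Aux$ does not extend $e$. By the first two targets, $e$ is extended by sets $I_1\cup Aux$ and $I'_1\cup V_2\cup Aux$, so it mentions no atom of $V_2$. It is therefore extended by $I_1\cup I_2\cup Aux$ for every $I_2$. None of these is an answer set of $B\cup H_G$, so $\theta(G\cap\Omega_0,I_1,I_2)$ holds for all $I_2$.

Conversely, given such an $I_1$, the positive example $\langle I_1,(V_1\setminus I_1)\cup\{g\}\rangle$ is covered by the targets and not by $H_G$. The targets can thus be isolated exactly when the formula is true.

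*Frameworks with contexts.* Consider a formula $\forall G\subseteq\Omega_0\ \exists I:\theta(G,I)$, and add one new element to $\Omega_0$ to obtain $\Omega$. Take a switch family with an index $(G,I)$ whenever $G\subsetneq\Omega$ and $\theta(G\cap\Omega_0,I)$ holds. The function of this index is the guard for $G$.

Apply Case 2 of the proof of Proposition 5, with the single target $H_\Omega$. All switches are 0 at $\Omega$. A non-target $H_G$ is therefore equivalent to the target exactly when there is no index $(G,I)$.

If the formula is false, some shorter hypothesis is equivalent to the target, and all three kinds of isolation fail. If it is true, the orderings that require every switch to be 0, together with their positive examples, isolate the target exactly. With large penalties they also isolate it by penalty and by score. □

## References

[1] M. Law, A. Russo, K. Broda, Inductive learning of answer set programs, in: Logics in Artificial Intelligence (JELIA 2014), Springer, 2014.

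[2] M. Law, A. Russo, K. Broda, Learning weak constraints in answer set programming, Theory Pract. Log. Program. 15 (2015) 511–525.

[3] M. Law, A. Russo, K. Broda, Iterative learning of answer set programs from context dependent examples, Theory Pract. Log. Program. 16 (2016) 834–848.

[4] M. Law, A. Russo, K. Broda, The complexity and generality of learning answer set programs, Artif. Intell. 259 (2018) 110–146.

[5] M. Law, A. Russo, K. Broda, Inductive learning of answer set programs from noisy examples, Adv. Cogn. Syst. (2018), arXiv:1808.08441.

[6] V. Lifschitz, D. Pearce, A. Valverde, Strongly equivalent logic programs, ACM Trans. Comput. Log. 2 (2001) 526–541.

[7] H. Turner, Strong equivalence made easy: nested expressions and weight constraints, Theory Pract. Log. Program. 3 (2003) 609–622.

[8] V. Lifschitz, H. Turner, Splitting a logic program, in: ICLP, 1994, pp. 23–37.

[9] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

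[10] C.H. Papadimitriou, Computational Complexity, Addison-Wesley, 1994.

[11] M. Law, Inductive Learning of Answer Set Programs, Ph.D. thesis, Imperial College London, 2018.

[12] S.A. Goldman, M.J. Kearns, On the complexity of teaching, J. Comput. Syst. Sci. 50 (1995) 20–31.

[13] J.-C. Falmagne, A representation theorem for finite random scale systems, J. Math. Psychol. 18 (1978) 52–72.

[14] S. Fiorini, A short proof of a theorem of Falmagne, J. Math. Psychol. 48 (2004) 80–82.

[15] C.P. Davis-Stober, J.-P. Doignon, S. Fiorini, F. Glineur, M. Regenwetter, Extended formulations for order polytopes through network flows, J. Math. Psychol. 87 (2018), arXiv:1710.02679.

[16] P.C. Fishburn, Stochastic utility, in: Handbook of Utility Theory, vol. 1, Kluwer, 1998.

[17] C. Turansick, Identification in the random utility model, J. Econ. Theory 203 (2022) 105489.

[18] J.-P. Doignon, K. Saito, Adjacencies on random ordering polytopes and flow polytopes, J. Math. Psychol. 114 (2023), arXiv:2207.06925.

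[19] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, Inf. Process. Lett. 8 (1979) 96–97.

[20] C.H. Papadimitriou, M. Yannakakis, A note on succinct representations of graphs, Inf. Control 71 (1986) 181–185.
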